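# The Free Energy Limit for Sensor-Based Control via a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pacelli and Theodorou bounded the expected cost of every causal output-feedback controller from below by an open-loop free energy minus an information term. Their theorem concerns finite-horizon, discrete-time systems with non-negative costs and independent additive Gaussian sensor noise. We prove it in full from Jensen's inequality and the translation invariance of Lebesgue measure. The proof needs no path measures, auxiliary system, or variational principle, and it does not use separability of the cost. Their self-consistent lower bound follows for any cost-information certificate, although the accompanying strictness claims need an extra condition, which we supply. We also shorten the proof of their convexity theorem for matched Gaussian actuator noise, quadratic control cost, and semiconvex state cost.

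## I. Introduction

A feedback controller can outperform a fixed input sequence only by using what its sensor reports. A quantitative form of this principle tells a designer which costs are out of reach with a given sensor, before any controller is built.

Touchette and Lloyd [1] bounded the one-step entropy reduction gained from feedback by a mutual information (MI). Bania [2] bounded the gain in expected cost by a non-decreasing function of MI. Majumdar, Mei, and Pacelli [3] obtained computable limits for bounded rewards from a generalized Fano inequality. Pacelli and Theodorou [4] covered unbounded costs and continuous inputs with their *task-relevant free energy* (TRFE) bound. Their proof is the only one we know. It constructs two measures on state–observation paths and applies the Gibbs variational principle. It then decomposes the Kullback–Leibler (KL) divergence, optimizes the reference measure, and factors the reference partition function.

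We observe that the law of the state path is never needed. Once the plant's randomness is fixed, each observation is the current sensor noise plus a shift determined by the past. Such shifts preserve volume, so one substitution turns a closed-loop average into an open-loop one.

The ingredients have precedents. Averaging an exponential of work and information and then applying Jensen's inequality is how Sagawa and Ueda [5] and Horowitz and Vaikuntanathan [6] derive the second law under feedback. The closest argument to ours is that of Lahiri, Rana, and Jayannavar [7, Sec. 3], who average the fixed-protocol Jarzynski equality over measurement records using Markov path probabilities. A parallel with [5] is already noted in [4]. Dividing by the sensor noise density is the reference probability device of filtering [8], and static bounds of similar form are known in estimation [9].

This note contributes:

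1. A **direct proof of the TRFE bound** (Theorem 1), the main theorem of [4], with no added hypothesis.
2. A **derivation of the self-consistent bound** (Theorem 2) for any cost-information certificate and finite positive open-loop cost, with the strictness claims of [4] corrected.
3. A **short convexity proof** (Theorem 3) under the matched-noise and semiconvexity assumptions of [4], with the same temperature threshold.

The proof of Theorem 1 is independent of the later sections.

## II. Problem Formulation

We use the model of [4]. The state $x_t\in\mathbb R^n$, input $u_t\in\mathbb U\subseteq\mathbb R^m$, and observation $y_t\in\mathbb R^p$ obey

$$
x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t)+v_t \tag{1}
$$

up to time $T$. The plant's randomness $\boldsymbol\xi=(x_0,w_{0:T-1})$ has an arbitrary joint law. The sensor noises $v_t$ are i.i.d. $\mathcal N(0,\Sigma_v)$ with density $\phi$, and are independent of $\boldsymbol\xi$. All maps are measurable. We write $\boldsymbol u=u_{0:T}$, $\boldsymbol v=v_{0:T}$, and $\boldsymbol y=y_{0:T}$. Infima over $\boldsymbol u$ range over all $\mathbb U$-valued input sequences.

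The pair $(\boldsymbol u,\boldsymbol\xi)$ determines the states, and hence the trajectory cost

$$
J_{\rm trj}(\boldsymbol u;\boldsymbol\xi):=\sum_{t=0}^T c_t(x_t,u_t),\qquad c_t\ge0 .
$$

A causal controller $\boldsymbol\pi$ applies $u_t=\pi_t(y_{0:t})$, abbreviated $\boldsymbol u=\boldsymbol\pi(\boldsymbol y)$. Its expected cost and the optimal cost are

$$
\mathbb J[\boldsymbol\pi]:=\mathbb E\big[J_{\rm trj}(\boldsymbol\pi(\boldsymbol y);\boldsymbol\xi)\big],\qquad J^\star:=\inf_{\boldsymbol\pi}\mathbb J[\boldsymbol\pi]. \tag{2}
$$

Let $p_t>0$ be the density of $y_t$ under $\boldsymbol\pi$. Since $v_t$ is independent of $x_t$, the density of $y_t$ given $x_t$ is $\phi(y_t-h(x_t))=\phi(v_t)$. The definition of MI therefore reads

$$
\mathbb I[\boldsymbol\pi]:=\sum_{t=0}^T\mathbb I_{\boldsymbol\pi}[x_t;y_t]
=\mathbb E\bigg[\log\prod_{t=0}^T\frac{\phi(v_t)}{p_t(y_t)}\bigg]. \tag{3}
$$

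A *uniform MI budget* is a finite number $\bar I$ with $\mathbb I[\boldsymbol\pi]\le\bar I$ for every causal $\boldsymbol\pi$.

## III. Task-Relevant Free Energy Bound

The idea is to cancel the density of the sensor noise and integrate over the observations instead. For $\beta>0$ and $s\ge0$, define the open-loop *free energy* and the *irreducible cost*:

$$
F_\beta(\boldsymbol u):=-\frac1\beta\log\mathbb E_{\boldsymbol\xi}\big[e^{-\beta J_{\rm trj}(\boldsymbol u;\boldsymbol\xi)}\big],
\qquad
J_{\rm irr}(s):=\sup_{\beta>0}\Big\{\inf_{\boldsymbol u}F_\beta(\boldsymbol u)-\frac s\beta\Big\}.
$$

In [4] the cost is separable, $c_t(x,u)=q_t(x)+r_t(u)$. The control cost then comes out of the expectation, and $F_\beta$ is the function $F^x_\beta+J^u_{\rm trj}$ of that paper. The last assertion below thus contains [4, Thm. 1].

**Theorem 1 (TRFE Bound).** *In the setting of Section II, every causal controller with $\mathbb I[\boldsymbol\pi]<\infty$ satisfies*

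$$
\mathbb J[\boldsymbol\pi]\ \ge\ \inf_{\boldsymbol u}F_\beta(\boldsymbol u)-\frac{\mathbb I[\boldsymbol\pi]}{\beta}\qquad\text{for all }\beta>0. \tag{4}
$$

*In particular, $J_{\rm irr}(\bar I)\le J^\star$ for every uniform MI budget $\bar I$.*

*Proof.* We may assume $\mathbb J[\boldsymbol\pi]<\infty$. For fixed $\boldsymbol\xi$, the state $x_t$ depends only on $v_{0:t-1}$. The substitutions $y_t=v_t+h(x_t)$, made in the order $t=T,\dots,0$, are therefore translations, so $d\boldsymbol v=d\boldsymbol y$. By (2) and (3),

$$
\begin{aligned}
e^{-\beta\mathbb J[\boldsymbol\pi]-\mathbb I[\boldsymbol\pi]}
&\le\mathbb E\Big[e^{-\beta J_{\rm trj}(\boldsymbol\pi(\boldsymbol y);\boldsymbol\xi)}\prod_t\frac{p_t(y_t)}{\phi(v_t)}\Big]
&&\text{(Jensen)}\\
&=\mathbb E_{\boldsymbol\xi}\int e^{-\beta J_{\rm trj}(\boldsymbol\pi(\boldsymbol y);\boldsymbol\xi)}\prod_t p_t(y_t)\,d\boldsymbol v
&&\text{(the density of }\boldsymbol v\text{ cancels)}\\
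&=\int e^{-\beta F_\beta(\boldsymbol\pi(\boldsymbol y))}\prod_t p_t(y_t)\,d\boldsymbol y
&&(d\boldsymbol v=d\boldsymbol y\text{, then Tonelli)}\\
&\le e^{-\beta\inf_{\boldsymbol u}F_\beta(\boldsymbol u)}
&&\text{(each }p_t\text{ integrates to 1).}
\end{aligned}
$$

Taking logarithms gives (4). For the last assertion, replace $\mathbb I[\boldsymbol\pi]$ by $\bar I$ and optimize over $\boldsymbol\pi$ and $\beta$. ∎

**Remark 1 (Comparison with [4]).** Both proofs ultimately rest on Jensen's inequality, which underlies the Gibbs principle. Our weight $\prod_t p_t(y_t)/\phi(v_t)$ is the likelihood ratio of the two path measures of [4] at the optimal reference. The saving is that neither measure has to be constructed or analyzed. The definition (3) replaces the KL decomposition and the minimization over reference densities. The substitution replaces the decoupled system and the factorization of its partition function.

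**Remark 2 (Scope).** The proof uses no property of the plant except causality. The path densities in [4, Eq. (5)] are written for Markov transitions and must be modified when the process noise is correlated in time. Here correlated or degenerate process noise needs no extra step, and neither does a non-separable cost. No Jacobian is computed, so $f$, $h$, and $\boldsymbol\pi$ may be discontinuous.

## IV. Tightening via a Self-Consistent Budget

Because (4) holds for each controller separately, the budget may depend on the cost attained. Following [4], a *cost-information certificate* is a continuous, strictly increasing function $\bar I:[0,\infty)\to[0,\infty)$ such that $\mathbb J[\boldsymbol\pi]\le J$ implies $\mathbb I[\boldsymbol\pi]\le\bar I(J)$. Set

$$
\Phi:=J_{\rm irr}\circ\bar I,\qquad
J_{\rm ol}:=\inf_{\boldsymbol u}\mathbb E_{\boldsymbol\xi}\big[J_{\rm trj}(\boldsymbol u;\boldsymbol\xi)\big].
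$$

**Theorem 2 (Self-Consistent Bound).** *In the setting of Section II, let $\bar I$ be a certificate and suppose $0<J_{\rm ol}<\infty$. Then:*

1. *$\Phi$ is continuous and non-increasing, with values in $[0,J_{\rm ol}]$.*
2. *$\Phi$ has exactly one fixed point $J_{\rm sc}$.*
3. *$J_{\rm sc}\le J^\star$.*
4. *$\Phi$ is strictly decreasing on $[0,J_{\rm ol}]$ if and only if $\Phi(J)>\inf_sJ_{\rm irr}(s)$ for all $J\in[0,J_{\rm ol})$. In that case $0<J_{\rm sc}<J_{\rm ol}$.*

*Proof.*

1. Non-negativity and Jensen's inequality give $0\le\inf_{\boldsymbol u}F_\beta(\boldsymbol u)\le J_{\rm ol}$. Hence $0\le J_{\rm irr}\le J_{\rm ol}$, where the lower bound comes from $\beta\to\infty$. As a supremum of decreasing affine functions, $J_{\rm irr}$ is convex, non-increasing, and lower semicontinuous. Convexity gives continuity on $(0,\infty)$, and the other two properties give it at $0$. Now compose with $\bar I$.

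2. The function $\Phi(J)-J$ is continuous and strictly decreasing. It is non-negative at $0$ and non-positive at $J_{\rm ol}$.

3. If some controller had cost $J<J_{\rm sc}$, then (4) would give $J\ge\Phi(J)\ge\Phi(J_{\rm sc})=J_{\rm sc}$, a contradiction.

4. A convex non-increasing function that takes the same value at two points is constant from the first point onward. Thus $\Phi(J_1)=\Phi(J_2)$ with $J_1<J_2\le J_{\rm ol}$ forces $\Phi(J_1)=\inf_sJ_{\rm irr}(s)$. Conversely, this equality makes $\Phi$ constant on $[J_1,J_{\rm ol}]$. Under strict decrease, $0\le\Phi(J_{\rm ol})<\Phi(0)\le J_{\rm ol}$, so neither endpoint is fixed. ∎

**Remark 3.** In [4, Thm. 2], strict decrease and $J_{\rm sc}<J_{\rm ol}$ are asserted without the condition in part 4. Both can fail. Take $x_0=0$, $f\equiv0$, and $c_t(x,u)=1+\|x\|^2$. Every controller has cost $T+1$ and zero MI, so $\bar I(J)=J$ is a certificate. But then $\Phi\equiv T+1=J_{\rm ol}$. The lower bound $J_{\rm sc}\le J^\star$ is unaffected.

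## V. Convexity of the Free Energy

Evaluating these bounds requires a global minimum of $F_\beta$. The following hypotheses are those of [4], without differentiability.

**Assumption 1 (Matched Noise and Quadratic Control Cost).** The initial state is fixed and $x_{t+1}=f(x_t,u_t+w_t)$, with $w_t$ i.i.d. $\mathcal N(0,\Sigma_w)$ and $\Sigma_w\succ0$. The cost is $c_t(x,u)=q_t(x)+\frac12u^{\mathsf T}Ru$ with $R\succ0$.

The total state cost is then a function $S(\boldsymbol u+\boldsymbol w)$, where $\boldsymbol w=w_{0:T}$. It is bounded below and does not depend on the last block $u_T+w_T$.

**Assumption 2 (Semiconvexity).** For some $\alpha\ge0$, the function $S+\frac\alpha2\|\cdot\|^2$ is convex.

The proof in [4] computes the Hessian of $F_\beta$ and estimates it with the Brascamp–Lieb inequality. We avoid that computation by using a result of comparable depth, Prékopa's theorem [10]: *if $G(a,b)$ is jointly convex on a product of Euclidean spaces and $0<\int e^{-G(a,b)}db<\infty$ for all $a$, then $a\mapsto-\log\int e^{-G(a,b)}db$ is convex.*

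**Theorem 3 (Convexity).** *Under Assumptions 1 and 2, let $\underline R=\lambda_{\min}(R)$ and $\bar\sigma^2=\lambda_{\max}(\Sigma_w)$, and suppose $\alpha<\underline R$. Then $F_\beta$ is strictly convex whenever*

$$
0<\beta<\bar\beta:=\frac{\underline R-\alpha}{\underline R\,\alpha\,\bar\sigma^2},
$$

*where $\bar\beta=\infty$ if $\alpha=0$.*

*Proof.* The condition on $\beta$ says that $\alpha(1/\underline R+\beta\bar\sigma^2)<1$. Choose $\rho\in(0,\underline R)$ with $\alpha(1/\rho+\beta\bar\sigma^2)\le1$, and put $\varepsilon=\underline R-\rho$. By Cauchy–Schwarz,

$$
\alpha\|\boldsymbol u+\boldsymbol w\|^2
\le\rho\|\boldsymbol u\|^2+\frac{\|\boldsymbol w\|^2}{\beta\bar\sigma^2}
\le\sum_t\Big(u_t^{\mathsf T}(R-\varepsilon I)u_t+\tfrac1\beta w_t^{\mathsf T}\Sigma_w^{-1}w_t\Big)=:K(\boldsymbol u,\boldsymbol w).
$$

So $K-\alpha\|\boldsymbol u+\boldsymbol w\|^2$ is a non-negative quadratic form, hence convex. By Assumption 2, $G:=S(\boldsymbol u+\boldsymbol w)+\frac12K$ is jointly convex. Writing out the Gaussian density of $\boldsymbol w$ gives

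$$
F_\beta(\boldsymbol u)=\frac\varepsilon2\|\boldsymbol u\|^2-\frac1\beta\log\int e^{-\beta G(\boldsymbol u,\boldsymbol w)}\,d\boldsymbol w+\text{const}.
$$

The integral is positive and finite. The first term is strictly convex, and the second is convex by Prékopa's theorem. ∎

## VI. Conclusion

For the finite-horizon model of [4] with independent additive Gaussian sensor noise, the TRFE bound follows from one application of Jensen's inequality and one volume-preserving substitution. Causality is used only to make that substitution a sequence of translations. The argument bounds each controller by its own information, so it also yields the self-consistent bound without assuming that an optimal controller exists.
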